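# Realizability Criteria for Covariances and Spectral Densities of Mixing Random Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The question of which functions are covariances of stationary random closed sets in $\mathbb R^d$, $d\ge2$, is investigated for functions that are smooth in polar coordinates and have summable derivatives. For every volume fraction, the realizable functions have a nonempty interior in this class. The interior contains the exponential model, and each of its points is realized by a mixing set. Three criteria are given, each necessary and sufficient apart from its boundary cases. They concern high powers of a function, realizability near the origin (in the plane, or for radial functions), and the sum of a Schwartz covariance and an exponential covariance of short range.

**Keywords** Stationary random set; spectral density; realizability; $S_2$ problem; Poisson hyperplane tessellation; mixing

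AMS 2020 *subject classification*: 60D05; 60G10; 60G60

## 1 Introduction

We ask which functions occur as the covariance function $Cov(h)$, and hence as the spectral density

$$f(x)=\int_{\mathbb R^d}Cov(h)\,\mathrm e^{i\langle x,h\rangle}\,dh,\qquad x\in\mathbb R^d,$$

of a stationary random closed set $\Xi$ in $\mathbb R^d$, $d\ge 2$. Böhm, Heinrich and Schmidt [2] estimate $f$ from one realization of $\Xi$ and propose a test for a hypothetical $f$. This raises the question of which hypotheses can be true for a set that is mixing, so that one realization is representative. Nonnegativity of $f$ is not enough. Even without mixing, the question is old and is known as the $S_2$ problem. Its general answers are infinite systems of inequalities, while checkable sufficient conditions come from particular models; see Section 3.4.

Call $\rho$ *realizable* at volume fraction $p\in(0,1)$ if $p(1-p)\rho$ is the covariance function of a stationary random closed set with this volume fraction. We work with *regular* functions, which are smooth in polar coordinates and have summable derivatives in the sense of (2.1). If $\rho$ is regular and $\rho(o)=1$, then

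$$\rho(h)=1-a(h)+b(h)+O(\|h\|^3),\qquad a(h)=\int_{S^{d-1}}|\langle u,h\rangle|\,\varphi(u)\,du,\tag{1.1}$$

where $b$ is homogeneous of degree two and $\varphi$ is smooth and even. Up to a constant, $\varphi$ is the amplitude in Porod's law, that is, of the $\|x\|^{-d-1}$ tail of the spectral density. The conditions $\varphi\ge0$ and $b\ge0$ are known to be necessary for realizability.

Our main result says that if $\varphi>0$, then every sufficiently small regular perturbation of $\mathrm e^{-a}$ that vanishes at the origin is realizable. The perturbation may be anisotropic, may change sign and may alter the cusp. Moreover, among the regular realizable functions the interior points are dense, and all of them are realized by mixing sets; see Theorem 3.1. The proof correlates the colours of different cells of a Poisson tessellation. The covariance depends linearly on these correlations, and we construct an exact right inverse of this linear map.

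We then prove three criteria which need no closeness to a given model. They hold for every $p$, and the realizing sets are mixing.

* Let $\rho$ be regular with $|\rho(h)|<1=\rho(o)$ for $h\ne o$. If $\varphi>0$, all high powers $\rho^n$ are realizable. If $\varphi$ is negative somewhere, no power is; see Theorem 3.2.
* In the plane, and for radial functions in any dimension, a regular $\rho$ with $\varphi>0$ and $b>0$ agrees near the origin with a realizable function. Thus, apart from equality cases, the two classical conditions are the only local ones; see Theorem 4.1.
* Let $Q$ be an even Schwartz function. Apart from boundary cases, $Q(h)+(p(1-p)-Q(o))\mathrm e^{-\|h\|/\ell}$ is the covariance of a random set for small $\ell$ exactly when $Q$ is the covariance of a $[0,1]$-valued field with mean $p$. Every positive definite $Q$ with $Q(o)<\frac12\min\{p,1-p\}^2$ qualifies, and this constant is sharp; see Theorem 4.2.

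These results do not describe all realizable functions. The boundary cases are not decided, and the size of the neighbourhood in Theorem 3.1 is not computed. We also do not claim that the sets constructed here satisfy the fourth-order cumulant condition of [2].

## 2 Preliminaries

For background on random closed sets (RACS) and tessellations we refer to [17]. A stationary RACS $\Xi$ has volume fraction $p=\mathbb P(o\in\Xi)$ and covariance function $Cov(h)=\mathbb P(o\in\Xi,h\in\Xi)-p^2$. Its *correlation function* is $Cov/(p(1-p))$. It is *mixing* if $\mathbb P(\Xi\in A,\,\Xi+h\in B)\to\mathbb P(\Xi\in A)\mathbb P(\Xi\in B)$ as $\|h\|\to\infty$, for all measurable $A,B$. Correlation functions of mixing RACS are called *mixing-realizable*. Mixtures of realizable functions are realizable, and both notions are preserved by dilations.

We put $p_*=\min\{p,1-p\}$ and $v_-=\max\{-v,0\}$. The closed ball with centre $z$ and radius $r$ is $B(z,r)$, and $K$ denotes constants that may change from line to line.

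An even function $F:\mathbb R^d\to\mathbb R$ is *regular* if $(r,\theta)\mapsto F(r\theta)$ is infinitely differentiable on $[0,\infty)\times S^{d-1}$ and if, in these coordinates,

$$\|F\|_m=\sum_{j\ge0}(j+1)^{d-1}\,\|F\|_{C^m([j,j+1]\times S^{d-1})}<\infty\qquad\text{for every }m.\tag{2.1}$$

Examples are $\mathrm e^{-\|h\|}$ and all even Schwartz functions. Let $\mathcal R_p$ be the convex set of regular functions that are realizable at volume fraction $p$.

Suppose that $g$ is even and smooth in polar coordinates, that its polar derivatives grow at most polynomially in $r$, and that $g(o)=0$. Then

$$\big\|\mathrm e^{-\|\cdot\|}\,g(\ell\,\cdot)\big\|_m=O(\ell),\qquad\ell\downarrow0.\tag{2.2}$$

Indeed, each radial derivative of $g(\ell\,\cdot)$ produces a factor $\ell$, and the purely angular derivatives vanish at $r=0$.

The *cosine transform* $\mathcal T\varphi(h)=\int_{S^{d-1}}|\langle u,h\rangle|\varphi(u)\,du$ is injective on even signed measures. It is a linear homeomorphism of the space of smooth even functions on the sphere; see [16, Section 3.5]. In particular, there is $k_0=k_0(d)$ such that

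$$\|\mathcal T^{-1}g\|_\infty\le K\|g\|_{C^{k_0}(S^{d-1})}.\tag{2.3}$$

This justifies (1.1). The following necessary conditions are classical; compare [13, 20].

**Lemma 2.1** *Let $\rho$ be regular with $\rho(o)=1$. If $\rho$ agrees near $o$ with a positive definite function, then $\varphi\ge0$. If it agrees near $o$ with a realizable function, then also $b\ge0$.*

**Proof** The function $a(h)=\lim_{r\downarrow0}(1-\rho(rh))/r$ is conditionally negative definite, even and homogeneous of degree one. So $\mathrm e^{-a}$ is the characteristic function of a symmetric 1-stable law. By Lévy's representation of such laws, $a$ is the cosine transform of a nonnegative even measure, whence $\varphi\ge0$.

For a random set, $2p(1-p)(1-\rho(h))$ is the probability that exactly one of $o$ and $h$ is covered. Hence $1-\rho(2h)\le2(1-\rho(h))$, and (1.1) gives $b\ge0$. □

Write $H(u,s)=\{z:\langle u,z\rangle=s\}$, and let $dH=du\,ds$ on $S^{d-1}\times\mathbb R$. Let $\varphi$ be smooth, even and positive, and put $a=\mathcal T\varphi$. A Poisson process $\eta$ with intensity measure $\varphi(u)\,dH$ divides $\mathbb R^d$ into a locally finite family of polytopes, called *cells*. A given point $x$ almost surely lies in exactly one cell $Z(x)$, and

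$$\mathbb P(Z(x)=Z(y))=\mathrm e^{-a(x-y)}.$$

Colouring the cells independently, black with probability $p$, realizes $\mathrm e^{-a}$; see [18]. The process $\eta$ is mixing, because the measure of the hyperplanes hitting both $B(o,r)$ and $B(h,r)$ tends to zero as $\|h\|\to\infty$.

We will attach independent random labels to cells and to pairs of cells. This can be done without destroying mixing, as follows. Take an independent unit-rate Poisson process on $\mathbb R^d\times[0,\infty)$ with uniform marks. The marks above a cell, ordered by height, give it an i.i.d. sequence. A pair of cells uses a mark of the member with the lexicographically smaller centroid. The mark is indexed by the rank of the other centroid in order of distance, ties being broken lexicographically.

Every set built from such labels in a translation-equivariant way is a factor of a product of mixing processes. It is therefore mixing.

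**Lemma 2.2** *If $\rho$ is realizable, not necessarily regular, then $\rho\,\mathrm e^{-a}$ is mixing-realizable at the same volume fraction.*

**Proof** Fill each cell with an independent copy of a set realizing $\rho$, generated from the label of the cell and translated to its centroid. The union is closed. Given $\eta$, the indicators at $x$ and $y$ have mean $p$. Their correlation is $\rho(x-y)$ if $Z(x)=Z(y)$, and zero otherwise. □

**Lemma 2.3** *Let $(w_{ij})$ be a symmetric array over a countable set, with $w_{ii}=0$ and $\sum_j|w_{ij}|\le p_*/8$ for all $i$. From independent labels on indices and pairs one can construct $\{0,1\}$-valued variables $I_i$ with mean $p$ and correlations $w_{ij}$, $i\ne j$.*

**Proof** Activate each pair $e=\{i,j\}$ independently with probability $q_e=2|w_e|/p_*$. The pairs containing a given index have total probability at most $1/4$. Call $e$ *matched* if it is active and meets no other active pair. This has probability $\pi_e\ge q_e/2=|w_e|/p_*$.

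Two Bernoulli($p$) variables can have any covariance in $[-p_*^2,p(1-p)]$, hence any correlation in $[-p_*,p_*]$. Give each matched pair the correlation $w_e/\pi_e$. Let different matched pairs and unmatched indices be independent. All conditional means equal $p$, so the unconditional correlations are $w_e$. □

## 3 Perturbation of Poisson mosaics

### 3.1 Description of the model

Fix $\varphi>0$, $a$ and $\eta$ as above. If distinct cells $Z,Z'$ receive colours with conditional correlation $w(Z,Z')$, the resulting set has correlation function

$$\mathrm e^{-a(h)}+\mathbb E\,w(Z(o),Z(h)).$$

The next lemma shows that the second term can be prescribed.

**Lemma 3.1** *There are $m=m(d)$ and constants $K_0,R_0$, depending only on $d$ and $\varphi$, with the following property. For every regular $\delta$ with $\delta(o)=0$ there are symmetric weights $w(Z,Z')$, which are measurable translation-invariant functions of $(\eta,Z,Z')$, such that*

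$$w(Z,Z)=0,\qquad\sum_{Z'}|w(Z,Z')|\le K_0\|\delta\|_m,\qquad\mathbb E\,w(Z(x),Z(y))=\delta(x-y).\tag{3.1}$$

*Furthermore, $w(Z,Z')=0$ unless both cells have diameter at most $R_0$.*

**Proof** *Step 1: from kernels to weights.* Put $D_z=B(z,R_1)$, where $R_1$ is chosen in Step 3. Consider measurable kernels $\Gamma_{z,z'}(H_1,\dots,H_k;x,y)$ that are invariant under joint translation of all arguments and satisfy two conditions.

(A) $|\Gamma_{z,z'}|\le M(z-z')$ for an integrable function $M$. The kernel vanishes unless $x\in D_z$, $y\in D_{z'}$ and all $H_i$ hit $D_z\cup D_{z'}$.

(B) The kernel depends on $x,y$ only through the components of $\mathbb R^d\setminus\bigcup_iH_i$ that contain them. It vanishes if these components coincide.

Let $N_{z,z'}$ be the number of hyperplanes of $\eta$ hitting $D_z\cup D_{z'}$. Its mean $\Lambda_{z,z'}$ is bounded uniformly in $z,z'$. Define

$$W(x,y)=\iint\mathrm e^{\Lambda_{z,z'}}\,\mathbb 1\{N_{z,z'}=k\}\sum\frac{\Gamma_{z,z'}(H_1,\dots,H_k;x,y)}{\varphi(u_1)\cdots\varphi(u_k)}\,dz\,dz'.$$

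The sum runs over the $k!$ orderings of these hyperplanes, and $u_i$ is the normal of $H_i$. Since $\eta$ is a Poisson process,

$$\mathbb E\,W(x,y)=\iint\!\int\Gamma_{z,z'}(H_1,\dots,H_k;x,y)\,dH_1\cdots dH_k\,dz\,dz'.\tag{3.2}$$

By (B), $W(x,y)$ depends only on $Z(x)$ and $Z(y)$, and it is zero if they coincide.

Suppose that $N_{z,z'}=k$ and that the kernel is nonzero at $(x,y)$. By (A) and (B), the components containing $x$ and $y$ lie in $D_z$ and $D_{z'}$. No further hyperplane hits them, so they are cells of $\eta$, of diameter at most $R_0=2R_1$. There are at most $2^k$ components. For fixed $x$ only $z\in B(x,R_1)$ contributes, so the absolute row sums of $W$ over cells are at most $K\int M$. The same holds for the column sums.

As $\delta$ is even, we may symmetrize $W$ at the end. It therefore suffices to write $\delta(x-y)$ as a sum of three expressions (3.2), with $k\le2d+4$ and $\int M\le K\|\delta\|_m$.

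*Step 2: smooth functions as signed mixtures of simplices.* Choose small neighbourhoods $U_1,\dots,U_d$ in $S^{d-1}$ of the coordinate vectors, and $U_0$ of $(1,\dots,1)/\sqrt d$. For $u_i\in U_i$, $s_1,\dots,s_d\in[-1,1]$ and $s_0\in[-3,-2]$, put

$$P=\{x:\ \langle u_i,x-z\rangle<s_i\ (1\le i\le d),\quad\langle u_0,x-z\rangle>s_0\}.$$

If the neighbourhoods are small enough, the bases $(u_1,\dots,u_d)$ are uniformly nondegenerate and $P\subset B(z,R)$ for some $R=R(d)\ge3$. Define $P'$ in the same way from $z'$ and a second set of parameters.

Let $\Psi$ be a $C^{2d}$ function supported in $B(z,1)\times B(z',1)$. Let $\widetilde\Psi$ be its expression in the coordinates $\langle u_i,x-z\rangle$ and $\langle u_i',y-z'\rangle$, $1\le i\le d$. The fundamental theorem of calculus gives

$$\Psi(x,y)=\int_{[-1,1]^{2d}}\partial_{s_1}\cdots\partial_{s_d}\partial_{s'_1}\cdots\partial_{s'_d}\widetilde\Psi(s,s')\,\mathbb 1_P(x)\mathbb 1_{P'}(y)\,ds\,ds'.$$

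Here we used that the inequalities involving $s_0$ and $s_0'$ hold on the support of $\Psi$. Averaging over all the normals and over $s_0,s_0'$ yields

$$\Psi(x,y)=\int\omega_\Psi\,\mathbb 1_P(x)\mathbb 1_{P'}(y)\,dH_1\cdots dH_{2d+2},\qquad|\omega_\Psi|\le K\|\Psi\|_{C^{2d}}.\tag{3.3}$$

The $H_i$ are the hyperplanes defining $P$ and $P'$. The weight $\omega_\Psi$ does not depend on $x,y$, and it is zero outside the stated parameter ranges.

Fix a smooth $\chi$ supported in $B(o,1)$ with integral one. For a function $F$ put $\Psi^F_{z,z'}(x,y)=\chi(x-z)\chi(y-z')F(x-y)$. Then $F(x-y)=\iint\Psi^F_{z,z'}(x,y)\,dz\,dz'$.

*Step 3: large distances.* Let $r_0=2R+2$, $R_1=R+r_0+4$ and $m=k_0+2d+2$. Take a smooth $\zeta$ equal to one on $(-\infty,r_0]$ and to zero on $[r_0+1,\infty)$. Put $\delta_0(h)=\zeta(\|h\|)\delta(h)$ and $\delta_1=\delta-\delta_0$.

Apply (3.3) to $\Psi^{\delta_1}_{z,z'}$. This function is zero unless $\|z-z'\|>2R$, and in that case $P\cap P'=\emptyset$. So the integrand in (3.3) satisfies (B). It satisfies (A) with $M(h)=K\|\delta_1\|_{C^{2d}(B(h,2))}$. Away from the origin Cartesian derivatives are bounded by polar ones, so $\int M\le K\|\delta\|_m$.

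*Step 4: small distances.* Since $\delta(o)=0$, the function $g(r,\theta)=\delta_0(r\theta)/r$ is smooth on $[0,\infty)\times S^{d-1}$. It is even in $\theta$. With $v(r,\cdot)=\mathcal T^{-1}g(r,\cdot)$ we have

$$\delta_0(h)=\int_{S^{d-1}}|\langle u,h\rangle|\,v(\|h\|,u)\,du.$$

By (2.3), $|\partial_r^jv|\le K\|\delta\|_m$ for $j\le2d+1$.

Let $T_u$ be the odd part of the Taylor polynomial of degree $2d$ of $v(\cdot,u)$ at zero. Put

$$A_u(h)=\zeta(\|h\|-1)\big(v(\|h\|,u)-T_u(\|h\|)\big),\qquad B_u(h)=\zeta(\|h\|-1)\,T_u(\|h\|)/\|h\|.$$

Near $o$, the function $B_u$ is a polynomial in $h$. The function $A_u$ is a polynomial plus a remainder whose derivatives of order $j\le2d$ are $O(\|\delta\|_m\|h\|^{2d+1-j})$. Thus both are supported in $B(o,r_0+2)$ and have $C^{2d}$ norm at most $K\|\delta\|_m$. Moreover, $v(\|h\|,u)=A_u(h)+\|h\|B_u(h)$.

Let $\sigma_H(x,y)$ be the indicator that $H$ separates $x$ and $y$. We have $\int\sigma_{H(u,s)}(x,y)\,ds=|\langle u,x-y\rangle|$, and hence $\|x-y\|=c_d\int\sigma_H(x,y)\,dH$ for a constant $c_d$. Writing $u$ for the normal of $H$, we get

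$$\Psi^{\delta_0}_{z,z'}=\int\sigma_H\,\Psi^{A_u}_{z,z'}\,dH+c_d\iint\sigma_H\,\sigma_{H'}\,\Psi^{B_u}_{z,z'}\,dH\,dH'.$$

Insert (3.3) in both terms. This gives two kernels, with $2d+3$ and $2d+4$ hyperplanes. They satisfy (B) because of the factor $\sigma_H$.

Both kernels vanish unless $\|z-z'\|\le r_0+4$. In that case $P\cup P'\subset D_z$, so a hyperplane separating a point of $P$ from a point of $P'$ hits $D_z$. Thus (A) holds with $M=K\|\delta\|_m\mathbb 1_{B(o,r_0+4)}$. □

### 3.2 Interior points and mixing

From now on $m$ is the integer of Lemma 3.1. Topological terms refer to the norm $\|\cdot\|_m$ on the affine space of regular functions with value one at $o$.

**Theorem 3.1** *Let $\varphi$ be smooth, even and positive, and let $a=\mathcal T\varphi$. There is $c=c(d,\varphi)>0$ such that the following holds. If $0<p<1$, $0<t\le1$, $\rho_1\in\mathcal R_p$, and $\delta$ is regular with*

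$$\delta(o)=0,\qquad\|\delta\|_m<c\,p_*\,t^2,\tag{3.4}$$

*then $(1-t)\rho_1+t\,\mathrm e^{-a}+\delta$ is mixing-realizable at volume fraction $p$.*

*In particular, $\mathrm e^{-a}$ is an interior point of $\mathcal R_p$, the interior of $\mathcal R_p$ is dense in $\mathcal R_p$, and every interior point is mixing-realizable.*

**Proof** Let $\Lambda_0$ be the mean number of hyperplanes of $\eta$ hitting a ball of radius $R_0$, and put $c=\mathrm e^{-2\Lambda_0}/(8K_0)$. Write $\rho_2=(1-t)\rho_1+t\mathrm e^{-a}$.

For $0<\varepsilon\le1$, the polar derivatives of $\mathrm e^{-\varepsilon a}$ are bounded uniformly in $\varepsilon$. As $\varepsilon\downarrow0$, this function tends to one with all derivatives on bounded sets. By dominated convergence in (2.1), we can therefore fix $\varepsilon\in(0,1]$ such that

$$\delta'=\delta+(1-\mathrm e^{-\varepsilon a})\rho_2$$

still satisfies (3.4). Let $w$ be the weights of Lemma 3.1 for $\delta'$.

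Take a second, independent tessellation with directional density $\varepsilon\varphi$, whose cells we call *coarse*. Declare each coarse cell *free* with probability $t$, independently. Fill the other coarse cells with independent copies of a set realizing $\rho_1$. The free coarse cells are cut by $\eta$ into *pieces*.

Call a cell of $\eta$ *intact* if it is contained in a free coarse cell. An intact cell is itself a piece. If $w(Z,Z')\ne0$, both cells have diameter at most $R_0$. The conditional probability $\pi(Z,Z')$, given $\eta$, that both are intact is then at least $t^2\mathrm e^{-2\Lambda_0}$.

Give a pair of intact cells the weight $w(Z,Z')/\pi(Z,Z')$, with $0/0=0$, and give all other pairs of pieces the weight zero. By (3.1) and the choice of $c$, the absolute row sums are at most $p_*/8$. Colour the pieces by Lemma 2.3.

Let $\Xi$ be the union of the closed black pieces and the filled parts of the other coarse cells. This union is locally finite, so $\Xi$ is closed. It is stationary and mixing by the labelling described in Section 2.

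Condition on both tessellations and on the choice of free cells. The indicators of $\Xi$ at $o$ and $h$ then have mean $p$. Their correlation is $\rho_1(h)$ if the two points share a coarse cell that is not free, and one if they share a piece. If they lie in different pieces, it is the weight of that pair. In all other cases it is zero. Taking expectations, the correlation function of $\Xi$ is

$$\mathrm e^{-\varepsilon a}\big((1-t)\rho_1+t\,\mathrm e^{-a}\big)+\delta'=\rho_2+\delta.$$

This proves the first assertion. Taking $t=1$ shows that $\mathrm e^{-a}$ is interior, and letting $t\downarrow0$ shows density. Finally, if $\rho$ is interior, then $\rho_1=(\rho-t\mathrm e^{-a})/(1-t)$ belongs to $\mathcal R_p$ for small $t$. The first assertion with $\delta=0$ then applies to $\rho$. □

Notice that $\Xi$ can be made isotropic if $a$, $\rho_1$ and $\delta$ are radial. For this, rotate each copy at random, and replace $w_\eta(Z,Z')$ by the average of $w_{O\eta}(OZ,OZ')$ over all orthogonal maps $O$. Neither change affects (3.1) or the computation above.

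### 3.3 High powers

**Theorem 3.2** *Let $\rho$ be regular, with $\rho(o)=1$ and $|\rho(h)|<1$ for $h\ne o$, and let $\varphi$ be given by (1.1).*

*(i) If $\varphi>0$ on $S^{d-1}$, then for every $p\in(0,1)$ the powers $\rho^n$ are mixing-realizable at volume fraction $p$ for all sufficiently large $n$.*

*(ii) If $\varphi$ takes a negative value, then no power $\rho^n$, $n\ge1$, is positive definite, and so none is realizable.*

**Proof** The cusp of $\rho^n$ is $na$, so (ii) follows from Lemma 2.1. For (i), put $F_n(h)=\rho(h/n)^n$. By Theorem 3.1 with $t=1$ and a dilation, it suffices to show that $\|F_n-\mathrm e^{-a}\|_m\to0$.

Since $a>0$ on the sphere, there are $r_1,\kappa>0$ such that $\rho(r\theta)=\mathrm e^{-\psi(r,\theta)}$ for $r\le r_1$, with $\psi$ smooth and $\psi\ge\kappa r$. For $r\le nr_1$,

$$-\log F_n(r\theta)=r\int_0^1(\partial_r\psi)(\tau r/n,\theta)\,d\tau.$$

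The right-hand side tends to $r\,a(\theta)$ with all derivatives on bounded sets. Its derivatives up to order $m$ are at most $K(1+r)$. Hence those of $F_n$ are at most $K(1+r)^m\mathrm e^{-\kappa r}$. Dominated convergence disposes of the terms of (2.1) with $j+1\le nr_1$.

In the remaining terms $r/n\ge r_1/2$ for large $n$. Since $\rho$ vanishes at infinity, $|\rho|\le q<1$ outside $B(o,r_1/2)$. By the product rule, these terms contribute at most $Kn^{m+d}q^{n-m-1}$ to $\|F_n\|_m$. Their contribution to $\|\mathrm e^{-a}\|_m$ also tends to zero. □

Notice that $\rho$ is not assumed to be positive definite in (i). For radial $\rho$, the condition $\varphi>0$ just says that the radial derivative at the origin is negative. In terms of spectral densities, Theorem 3.2 concerns convolution powers.

### 3.4 Further related results

The realizability question goes back to McMillan [14]. Necessary conditions, and characterizations by inequalities on all finite point configurations, are treated in [3, 4, 13, 20]. The additional regularity needed to pass from a binary field to a random set is studied in [10]. Galerne and Lachièze-Rey [5] show that these inequalities, together with a Lipschitz condition, characterize the covariances of stationary random measurable sets of finite specific perimeter. They obtain closed sets for $d=1$. In such criteria the difficulty lies in checking the inequalities, and mixing is not addressed.

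Sufficient conditions have been derived from Boolean models, mosaics and Gaussian excursion sets, and from their mixtures and products; see [4, 7, 11]. Lemma 2.2 is a construction of this standard kind. Scale mixtures of covariograms of balls, characterized by Gneiting [6], supply many nonnegative radial examples.

The closest analogues of Theorem 3.1 concern point processes. Ambartzumian and Sukiasian [1], and Kuna, Lebowitz and Speer [9], realize pair correlation functions satisfying stability and integrability conditions at sufficiently small intensity. For random sets the behaviour on the diagonal is an additional obstacle, which Step 4 of Lemma 3.1 overcomes. We know of no earlier versions of Theorems 3.1, 3.2, 4.1 and 4.2. In the next section we use three classical devices: Matheron's turning bands [12], Pólya's mixtures of triangular functions, and the cosine wave with random frequency.

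## 4 Short and long distances

### 4.1 Behaviour near the origin

The following theorem is a converse of Lemma 2.1.

**Theorem 4.1** *Let $\rho$ be regular with $\rho(o)=1$, and suppose that $\varphi>0$ in (1.1). Assume one of the following conditions.*

*(i) $d=2$ and $b>0$ on the unit circle.*

*(ii) $d\ge2$ and $\mathcal T^{-1}(b|_{S^{d-1}})>0$, which holds in particular if $b$ is a positive multiple of $\|h\|^2$.*

*Then, for every $p\in(0,1)$, there is a mixing RACS with volume fraction $p$ whose correlation function equals $\rho$ in a neighbourhood of $o$.*

**Proof** By (2.3), the hypotheses persist under small smooth changes of $a$ and $b$. So they hold for the germ of $\rho\,\mathrm e^{\varepsilon\|h\|}$ if $\varepsilon$ is small. By Lemma 2.2 it is therefore enough to prove the theorem without mixing.

We construct a stationary random partition into locally finite unions of polyhedra, such that $o$ and $h$ lie in the same class with probability $\rho(h)$ for small $h$. Colouring the classes independently and taking the closure then gives the required set.

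*Step 1: staircases.* Let $n,n'$ be unit vectors, and let $U,U'$ be independent and uniform on $[0,2)$. Classify the points $z$ by the value of

$$\Big\lfloor\tfrac12\big(\lfloor\langle n,z\rangle+U\rfloor+\lfloor\langle n',z\rangle+U'\rfloor\big)\Big\rfloor.$$

This partition is stationary. Let $\|h\|\le1$, $v=\langle n,h\rangle$ and $v'=\langle n',h\rangle$. Between $o$ and $h$, the inner floors move by one step independently, with probabilities $|v|$ and $|v'|$. A single step changes the class with probability $1/2$. Two steps change it exactly when $vv'>0$. Hence $o$ and $h$ lie in the same class with probability

$$\kappa_{n,n'}(h)=1-\tfrac12\big(|v|+|v'|\big)+(vv')_-.\tag{4.1}$$

*Step 2: the second-order term.* We claim that under (i) or (ii),

$$b(h)=\int\big(\langle n,h\rangle\langle n',h\rangle\big)_-\,\mu(dn,dn')\tag{4.2}$$

for a finite measure $\mu\ge0$ whose marginals have bounded densities.

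Under (ii), $b(h)=\|h\|\,\mathcal Tg(h)$ with $g>0$. Since $\|h\|=c_d\int|\langle n,h\rangle|\,dn$, we can take $\mu=2c_d\,g(n')\,dn\,dn'$.

Under (i), let $n,n'$ enclose a small angle $\omega$. On the circle, the integrand of (4.2) is then a nonnegative bump on two antipodal arcs of length $\omega$. Fix $0<\beta<\min b$, and rotate the pair with a density proportional to $b-\beta$ at the centre of the bump. After normalization this represents the convolution $b_\omega$ of $b-\beta$ with an approximate identity. As $\omega\downarrow0$, we have $b-b_\omega\to\beta$ in $C^{k_0}$. So $b-b_\omega$ satisfies (ii) for small $\omega$, and the claim follows.

*Step 3: the remainder.* Let $\delta$ be $\rho-1+a-b$ multiplied by a smooth radial cutoff that equals one near $o$. Then $|\partial^\alpha\delta(h)|\le K_\alpha\|h\|^{3-|\alpha|}$. In a smooth dyadic decomposition, the shell of radius $2^{-j}$ contributes at most $K2^{-j(d+3)}(1+2^{-j}\|x\|)^{-d-4}$ to the Fourier transform $\widehat\delta(x)$. Thus $|\widehat\delta(x)|\le K(1+\|x\|)^{-d-3}$.

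Fourier inversion in polar coordinates gives

$$\delta(h)=\int_{S^{d-1}}\psi_n(\langle n,h\rangle)\,dn,\qquad\psi_n(v)=\frac1{(2\pi)^d}\int_0^\infty\widehat\delta(kn)\cos(kv)\,k^{d-1}\,dk.\tag{4.3}$$

The functions $\psi_n$ are even, and their second derivatives are equicontinuous in $v$, uniformly in $n$. Since $\delta(h)=O(\|h\|^3)$, their Taylor polynomials of degree two contribute zero to the first integral in (4.3). We subtract these polynomials, so that $\psi_n(0)=\psi_n'(0)=\psi_n''(0)=0$.

*Step 4: assembly.* Choose $\gamma>0$ so small that $b(h)-\gamma\int\langle n,h\rangle^2dn$ still satisfies (i) or (ii). Let $\mu$ represent this function as in (4.2). Denote its total mass by $|\mu|$ and the average of its marginal densities by $\mu_0$.

Choose $s>0$ with $s^2|\mu|\le1/2$ and $\varphi_1=\varphi-s\mu_0\ge\frac12\min\varphi$. Put $\tau=(1-s^2|\mu|)/|S^{d-1}|$. By (4.1)–(4.3), for small $h$,

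$$\rho(h)=\int\kappa_{n,n'}(h/s)\,s^2\mu(dn,dn')+\int_{S^{d-1}}P_n(\langle n,h\rangle)\,\tau\,dn,\tag{4.4}$$

where

$$P_n(v)=1+\tau^{-1}\big(-\varphi_1(n)|v|+\gamma v^2+\psi_n(v)\big).$$

On an interval $[0,v_0]$ that does not depend on $n$, the function $P_n$ is positive, strictly decreasing and convex. Continue it along its tangent until it reaches zero, and by zero afterwards. It is then a probability mixture of the functions $\max\{1-|v|/L,0\}$, $L>0$. Each of these, at $v=\langle n,h\rangle$, is the same-class probability of a uniformly shifted family of slabs with normal $n$ and width $L$.

The weights in (4.4) have total mass one. So (4.4) is the same-class probability of a mixture of staircase and slab partitions. □

### 4.2 Models with two scales

For an even Schwartz function $Q$ and $\ell>0$, consider

$$Cov_\ell(h)=Q(h)+\big(p(1-p)-Q(o)\big)\,\mathrm e^{-\|h\|/\ell}.\tag{4.5}$$

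**Theorem 4.2** *Let $0<p<1$, and let $Q$ be an even Schwartz function.*

*(i) Suppose that $Q$ is the covariance function of a stationary field with mean $p$ and values in a compact subinterval of $(0,1)$. Then, for all sufficiently small $\ell$, $Cov_\ell$ is the covariance function of a mixing RACS with volume fraction $p$.*

*(ii) Suppose that, for arbitrarily small $\ell$, $Cov_\ell$ is the covariance function of a stationary RACS with volume fraction $p$. Then $Q$ is the covariance function of a stationary $[0,1]$-valued field with mean $p$.*

*(iii) The hypothesis of (i) holds whenever $Q$ is positive definite and $Q(o)<p_*^2/2$. For every $\sigma^2>p_*^2/2$, there is a positive definite Schwartz function $Q$ with $Q(o)=\sigma^2$ for which the hypothesis of (ii) fails.*

**Proof** (i) Stretch the given field about $p$ by the factor $(1-t)^{-1/2}$. For small $t>0$ this gives a field $X$ that still has values in a compact subinterval of $(0,1)$. Its covariance function is $Q_1=Q/(1-t)$, and we take a measurable version.

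We first show that $X$ has a smooth version. Let $X=\sum_{j\ge0}X_j$ be a smooth dyadic decomposition in frequency. Boundedness of $X$ gives $|\partial^\alpha X_j|\le K_\alpha2^{j|\alpha|}$. Since the spectral density is a Schwartz function, $\mathbb E(\partial^\alpha X_j(o))^2$ decays faster than every power of $2^{-j}$. By interpolation, the $L^q(\mathbb P)$ norms of $\partial^\alpha X_j(o)$ are summable for all $\alpha$ and $q<\infty$. By Sobolev embedding, $X$ has a smooth version, and the suprema of its derivatives over unit balls have all moments. The same is true of $Y=\Phi^{-1}(X)$, where $\Phi$ is the standard normal distribution function.

Let $G$ be an independent, continuous, centered Gaussian field with covariance $\mathrm e^{-\|h\|^2}$. Then $\mathbb P(G(z)\le Y(z)\mid X)=X(z)$. Put

$$D(h)=\mathbb P\big(G(o)\le Y(o),\ G(h)>Y(h)\big).$$

By stationarity $D$ is even, and $D(o)=0$. We claim that $D$ is smooth in polar coordinates, with derivatives of polynomial growth.

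For $h=r\theta$, write $(G(o),G(h))=(\alpha N_1+\beta N_2,\ \alpha N_1-\beta N_2)$. Here $N_1,N_2$ are independent standard normal variables, $\alpha=((1+\mathrm e^{-r^2})/2)^{1/2}$ and $\beta=((1-\mathrm e^{-r^2})/2)^{1/2}$. Put

$$y=\frac{Y(o)+Y(h)}2,\qquad\nu=\frac{Y(o)-Y(h)}{2\beta}=-\frac r{2\beta}\int_0^1\langle\theta,\nabla Y(\tau r\theta)\rangle\,d\tau.$$

Conditioning on $N_2=\nu-s$ gives

$$D(r\theta)=\mathbb E\int_0^\infty\Big(\Phi\Big(\frac{y+\beta s}\alpha\Big)-\Phi\Big(\frac{y-\beta s}\alpha\Big)\Big)\,\Phi'(\nu-s)\,ds.\tag{4.6}$$

The functions $1/\alpha$, $\beta$ and $r/\beta$ are smooth on $[0,\infty)$, with derivatives of polynomial growth. Hence all moments of the polar derivatives of $y$ and $\nu$, and of their local suprema, grow at most polynomially in $r$. Furthermore, $\int_0^\infty s^k|\Phi^{(j)}(\nu-s)|\,ds\le K(1+|\nu|)^k$ for $j\ge1$. We may therefore differentiate under both integrals in (4.6), and the claim follows.

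Now take an independent Poisson tessellation with $a(h)=\|h\|$. In each cell $Z$ keep the points $z$ with $G_Z(\ell z)\le Y(\ell z)$, where the $G_Z$ are independent copies of $G$. The union is a stationary RACS with volume fraction $p$ and covariance function

$$p(1-p)\rho_1(h)=Q_1(\ell h)+\mathrm e^{-\|h\|}\big(p(1-p)-D(\ell h)-Q_1(\ell h)\big).$$

In particular, $\rho_1\in\mathcal R_p$. With $g=(1-t)D+Q-Q(o)$ we have

$$\frac{Cov_\ell(\ell h)}{p(1-p)}=(1-t)\rho_1(h)+t\,\mathrm e^{-\|h\|}+\frac{\mathrm e^{-\|h\|}\,g(\ell h)}{p(1-p)}.$$

By (2.2), the last term satisfies (3.4) for small $\ell$. The bound in (3.4) does not depend on $\rho_1$. So Theorem 3.1 and a dilation prove (i).

(ii) The covariance functions of stationary $[0,1]$-valued fields with mean $p$ form a set that is closed under pointwise limits. This follows from the weak compactness of the probability laws on $[0,1]^{\mathbb R^d}$.

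Average the indicator of a set realizing $Cov_\ell$ over balls of radius $\sqrt\ell$. The result is such a field. The exponential term contributes $O(\ell^{d/2})$ to its covariance, uniformly in $h$. The contribution of $Q$ tends to $Q$, which proves (ii).

(iii) The case $Q=0$ is trivial. Otherwise let $\xi$ have characteristic function $Q/Q(o)$, and let $\vartheta$ be an independent uniform phase. The field $p+\sqrt{2Q(o)}\cos(\langle\xi,z\rangle+\vartheta)$ has covariance function $Q$. Its values lie in a compact subinterval of $(0,1)$ if $Q(o)<p_*^2/2$.

For sharpness, suppose that all the functions $\sigma^2\cos(h_1)\mathrm e^{-\|h\|^2/n}$, $n\ge1$, satisfy the hypothesis of (ii). By (ii) and closedness, some $[0,1]$-valued field $X$ with mean $p$ has covariance $\sigma^2\cos h_1$. Put $A=X(o)-p$ and $B=X(\frac\pi2e_1)-p$, where $e_1$ is the first coordinate vector. Computing the variance of the difference shows that

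$$X(se_1)-p=A\cos s+B\sin s$$

almost surely, for all rational $s$. The right-hand side thus stays in $[-p,1-p]$, which forces $A^2+B^2\le p_*^2$. Taking expectations gives $2\sigma^2\le p_*^2$. □

Notice that the gap between (i) and (ii) is only a boundary case. If $Q$ satisfies the conclusion of (ii), then $\lambda Q$ satisfies the hypothesis of (i) for each $\lambda\in(0,1)$.

### 4.3 Examples

**Prescribed spectral shapes.** Let $f_0\ge0$ be any even Schwartz function with $\sigma^2=(2\pi)^{-d}\int f_0(x)\,dx<p_*^2/2$. By Theorem 4.2, for all small $\ell$,

$$f(x)=f_0(x)+\big(p(1-p)-\sigma^2\big)\,\frac{2^d\pi^{(d-1)/2}\,\Gamma(\frac{d+1}2)\,\ell^d}{(1+\ell^2\|x\|^2)^{(d+1)/2}}$$

is exactly the spectral density of a mixing RACS with volume fraction $p$. The number, positions and directions of the peaks of $f_0$ are arbitrary.

**Damped oscillations.** The function

$$\rho(h)=\mathrm e^{-\|h\|/\ell}\,\frac{\sin(q\|h\|)}{q\|h\|}$$

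is the Teubner–Strey model of microemulsions [19]. Its realizability is examined in [7, 20]. It changes sign, so it is not the correlation function of a Boolean model or of an independently coloured mosaic. By (2.2) and Theorem 3.1, it is realized by an isotropic mixing RACS whenever $q\ell$ is below a positive threshold depending on $d$ and $p$. The argument says nothing about large $q\ell$.

**Poisson polygons.** For the planar Boolean model with Poisson polygons, formula (4.4) of [2] gives the correlation function

$$\rho(h)=\frac{1-p}p\sum_{n\ge1}\frac{\mu^n}{n!}\,\mathrm e^{-n\kappa\|h\|},\qquad\mu=-\log(1-p),$$

where $\kappa>0$ is the parameter of the line process. This is a probability mixture of exponentials. Apply Theorem 3.1 with $a(h)=\kappa\|h\|$, with $t=(1-p)\mu/p$, and with $\rho_1$ the normalized sum over $n\ge2$. It shows that $\rho$ is an interior point of $\mathcal R_p$.

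Let $f$ be the spectral density of this model, and let $g$ be any even Schwartz function with integral zero. Then, for all small $|\varepsilon|$, $f+\varepsilon g$ is the spectral density of a mixing RACS with the same area fraction. The test of a hypothetical spectral density in [2] therefore has alternatives in every such direction. For background on the spectral theory of these models, see also [8, 15].

## References

[1] Ambartzumian, R.V. and Sukiasian, H.S. (1991) Inclusion-exclusion and point processes. *Acta Appl. Math.* **22**, 15-31.

[2] Böhm, S., Heinrich, L., and Schmidt, V. (2002) Kernel estimation of the spectral density of stationary random closed sets. Preprint of October 9, 2002; published in *Aust. N. Z. J. Stat.* **46** (2004), 41-51.

[3] Emery, X. and Lantuéjoul, C. (2026) On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.

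[4] Emery, X., Lantuéjoul, C., Mery, N., and Maleki, M. (2026) Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800.

[5] Galerne, B. and Lachièze-Rey, R. (2015) Random measurable sets and covariogram realizability problems. *Adv. Appl. Probab.* **47**, 611-639.

[6] Gneiting, T. (1999) Radial positive definite functions generated by Euclid's hat. *J. Multivariate Anal.* **69**, 88-119.

[7] Jiao, Y., Stillinger, F.H., and Torquato, S. (2007) Modeling heterogeneous materials via two-point correlation functions: basic principles. *Phys. Rev. E* **76**, 031110.

[8] Koch, K., Ohser, J., and Schladitz, K. (2003) Spectral theory for random closed sets and estimating the covariance via frequency space. *Adv. Appl. Probab.* **35**, 603-613.

[9] Kuna, T., Lebowitz, J.L., and Speer, E.R. (2007) Realizability of point processes. *J. Stat. Phys.* **129**, 417-439.

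[10] Lachièze-Rey, R. and Molchanov, I. (2015) Regularity conditions in the realisability problem with applications to point processes and random closed sets. *Ann. Appl. Probab.* **25**, 116-149.

[11] Lantuéjoul, C. (2002) *Geostatistical Simulation: Models and Algorithms*. Springer, Berlin.

[12] Matheron, G. (1973) The intrinsic random functions and their applications. *Adv. Appl. Probab.* **5**, 439-468.

[13] Matheron, G. (1993) Une conjecture sur la covariance d'un ensemble aléatoire. *Cahiers de Géostatistique* **3**, 107-113.

[14] McMillan, B. (1955) History of a problem. *J. Soc. Indust. Appl. Math.* **3**, 119-128.

[15] Ohser, J. and Mücklich, F. (2000) *Statistical Analysis of Microstructures in Materials Science*. J. Wiley & Sons, Chichester.

[16] Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, Cambridge (2nd ed.).

[17] Schneider, R. and Weil, W. (2008) *Stochastic and Integral Geometry*. Springer, Berlin.

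[18] Switzer, P. (1965) A random set process in the plane with a Markovian property. *Ann. Math. Statist.* **36**, 1859-1863.

[19] Teubner, M. and Strey, R. (1987) Origin of the scattering peak in microemulsions. *J. Chem. Phys.* **87**, 3195-3200.

[20] Torquato, S. (2006) Necessary conditions on realizable two-point correlation functions of random media. *Ind. Eng. Chem. Res.* **45**, 6923-6928.
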